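# Optimal Stopping via Memoryless Rules: The Worst-Case Loss for American Min Puts with Volatilities in a Band

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much an exercise rule can lose by looking only at the current state of a non-Markovian market. We consider American min puts on $d$ stocks without dividends, with a constant positive rate and independent Brownian drivers. The volatilities are arbitrary adapted processes in a band whose endpoints have ratio $\kappa$. The worst-case ratio between the option price and the value of the best memoryless rule is governed by $D=(\kappa^2-1)(4+\log d)$. It tends to $1$ as $D\to0$, never exceeds $\log(1+D)+7$, and equals $(1+o(1))\log D$ as $D\to\infty$. For one stock it equals $1+(\frac12+o(1))(\log\kappa)^2$ as $\kappa\downarrow1$. The upper bounds use only time and spot prices. The lower bounds allow the current volatilities as further inputs, and so apply to every rule learned from these inputs by a randomized neural network, whatever its width.

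## 1. Introduction

An optimal stopping rule may depend on everything observed so far. Most numerical methods instead learn a function of the current date and state (Longstaff and Schwartz, 2001; Becker et al., 2019). In a Markovian model nothing is lost in this way. In other models there can be an error that neither more paths nor larger networks remove.

Herrera, Krach, Ruyssen and Teichmann (2021) introduced two memoryless algorithms based on randomized neural networks, RLSM and RFQI, and a recurrent algorithm, RRLSM. In their Section 7.4, withholding the Heston variance hardly changes the computed prices, including those of min puts on up to 2000 stocks. For a max call under rough Heston, the path-dependent algorithms bring no gain. They therefore recommend RLSM for stock models with weak path dependence.

In this paper, we determine how far this finding extends to a guarantee for the min put. We bound the range of the volatilities, but let them depend on the past in any way. For one stock, the worst-case loss is quadratic in the width of a narrow band. For example, one explicit boundary earns at least 98.3% of the price in every model with volatility between 20% and 24%, for every strike, maturity and positive rate.

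No such guarantee holds uniformly in the dimension. For every fixed $\kappa>1$, the worst-case ratio grows like $\log\log d$. For fixed $d$, it grows like $2\log\kappa$. We prove matching upper and lower bounds, including the leading constants.

The upper bounds concern explicit rules with continuous exercise, and we do not claim that a particular algorithm finds them. The lower bounds use specially constructed models, not calibrated ones.

## 2. Optimal stopping via memoryless rules

### 2.1 Stock models and payoff

Fix a rate $r>0$, a maturity $T<\infty$ and a strike $K>0$. On a filtered probability space satisfying the usual conditions, let
$$dS^i_t=rS^i_t\,dt+\sigma^i_tS^i_t\,dW^i_t,\qquad i=1,\dots,d.$$
Here $W$ is a standard $d$-dimensional Brownian motion and $S_0\in(0,\infty)^d$ is deterministic. The $\sigma^i$ are progressively measurable with values in $[\sigma_-,\sigma_+]\subset(0,\infty)$. We set
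$$\kappa=\sigma_+/\sigma_-,\qquad h=\kappa^2,\qquad D=(h-1)(4+\log d).$$
The payoff is $g(x)=(K-\min_ix_i)^+$, which is the ordinary put when $d=1$.

### 2.2 Option price and memoryless rules

With $Z_t=e^{-rt}g(S_t)$, the option price is $U_0=\sup_{\tau\le T}\mathbb E Z_\tau$, where $\tau$ ranges over all stopping times. A *memoryless rule* is a stopping time
$$\tau=\inf\{t\ge0:(t,S_t,\sigma_t)\in A\}\wedge T$$
with $A$ a Borel set. Let $V^{\rm vol}$ be the supremum of $\mathbb EZ_\tau$ over these rules. Let $V^{\rm spot}$ be the supremum over those that do not use $\sigma_t$. Then $V^{\rm spot}\le V^{\rm vol}\le U_0$.

### 2.3 Worst-case ratios

We define
$$\overline R(\kappa,d)=\sup\frac{U_0}{V^{\rm spot}},\qquad \underline R(\kappa,d)=\sup\frac{U_0}{V^{\rm vol}}.$$
The first supremum runs over all models and contracts of Section 2.1 with the given $\kappa$ and $d$. The second runs only over those whose filtration is generated by the prices. Thus $\underline R\le\overline R$. We bound $\overline R$ from above and $\underline R$ from below, so every bound holds for both.

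## 3. Optimal stopping of one stock via a single boundary

### 3.1 Exercise rule

Let $b_-(t)$ be the exercise boundary of the one-stock Black–Scholes put with volatility $\sigma_-$. For $h>1$, put
$$\theta=\frac{h\log h}{h-1},\qquad s(h)=\frac{e^{\theta-1}}{\theta}.$$
The number $s(h)$ is known as Specht's ratio (Specht, 1960). We use the rule
$$\tau_*=\inf\{t:S_t\le K(b_-(t)/K)^{\theta}\}\wedge T,$$
which depends on the volatility process only through its band.

### 3.2 Guarantees

The proof of the following result is given in Appendix A.

**Theorem 1.** *Let $d=1$ and $\kappa>1$. In every model of Section 2.1,*

*(a) $U_0\le s(\kappa^2)\,\mathbb EZ_{\tau_*}$;*

*(b) $U_0\le(1+2\log\kappa)\,V^{\rm spot}$.*

As $\kappa\downarrow1$, we have $s(\kappa^2)=1+(\frac12+o(1))(\log\kappa)^2$. Part (a) gives the following values.

| $\kappa$ | 1.1 | 1.2 | 1.5 | 2 |
|---|---|---|---|---|
| guaranteed share of $U_0$ | 99.5% | 98.3% | 92.1% | 79.1% |

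## 4. Optimal stopping of many stocks via payoff thresholds

### 4.1 Exercise rules

Let $P_\pm(t,x)$ be the price of the American min put when all $d$ volatilities equal $\sigma_\pm$. Put $\mathcal E=\{(t,x):P_-(t,x)=g(x)\}$ and $p(t)=K-b_-(t)$. For $\lambda\ge1$, let
$$\tau_\lambda=\inf\{t:(t,S_t)\in\mathcal E,\ g(S_t)\ge\lambda p(t)\}.$$
Since $p(T)=0$, we have $\tau_\lambda\le T$.

### 4.2 Guarantees

**Theorem 2.** *For all $\kappa\ge1$ and $d\ge1$,*
$$\overline R(\kappa,d)\le\log(1+D)+7.$$
*Moreover, $U_0/\mathbb EZ_{\tau_1}\to1$ as $D\to0$, uniformly over the models and contracts of Section 2.1.*

The proof is given in Appendix A.

### 4.3 Possible extensions

Heston volatilities do not stay in a band. Suppose that some volatility leaves $[\sigma_-,\sigma_+]$ before $T$ with probability $q$. Clipping the volatilities changes the prices only on this event, and $0\le Z\le K$. Therefore
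$$U_0\le\overline R(\kappa,d)\,(V^{\rm spot}+Kq)+Kq.$$

## 5. Lower bounds for memoryless rules

The guarantees above are sharp to leading order. The examples are constructed in Appendix B.

**Theorem 3.**

*(a) As $\kappa\downarrow1$, $\ \underline R(\kappa,1)\ge1+(\frac12-o(1))(\log\kappa)^2$.*

*(b) For every $\varepsilon>0$ there is $D_0$ such that $\underline R(\kappa,d)\ge(1-\varepsilon)\log D$ whenever $D\ge D_0$.*

In the example for (b), the payoff rises and falls several times, with growing peaks. The number of peaks is determined by the early price path. A holder who remembers this number exercises at the last peak. A memoryless holder learns that a peak was the last one only after it has passed.

**Corollary 4.** *For every $\varepsilon\in(0,1)$ and all $(\kappa,d)$ with $D$ large enough, there is a model of Section 2.1 with the following property. On every sufficiently fine exercise grid, every rule that decides from the current date, prices and volatilities, and is trained on independent paths, earns in expectation at most $1/((1-\varepsilon)\log D)$ times the Bermudan price.*

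*Proof.* Apply Theorem 3(b) with $\varepsilon/2$. Given the training data and any random weights, the learned rule is memoryless, so it earns at most $V^{\rm vol}$. Since $Z$ is bounded and continuous, rounding stopping times up to the grid shows that the Bermudan prices converge to $U_0$. ∎

This covers the exercise rules of RLSM and RFQI for all widths, activation functions and sample sizes.

## 6. Related work

### 6.1 Exercise with restricted information

Besides Herrera et al. (2021), Bayer et al. (2020) compare rules with and without past values numerically, in the rough Bergomi model. Sturt (2023) computes Markovian rules for non-Markovian problems. Rigby et al. (2026) study misspecified exercise boundaries numerically. Hobson and Neuberger (2016) show that information about future volatility affects American prices even when European prices are fixed. We know of no earlier sharp bound on the loss of memoryless rules in terms of the volatility range or the dimension.

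### 6.2 Uncertain volatility

Volatility bands were used by Avellaneda et al. (1995). Lemma 5 below is the convexity argument of El Karoui et al. (1998). It bounds prices, but the ratio $P_+/P_-$ is unbounded far out of the money. Our estimates instead compare the two Black–Scholes problems at the time of exercise.

### 6.3 Prophet inequalities

Logarithmic losses are classical for bounded dependent sequences (Hill and Kertz, 1983) and in online search (El-Yaniv et al., 2001). We borrow two ideas from this literature: mixing thresholds with weight $d\lambda/\lambda$, and a martingale that either grows or drops to zero. Applied directly, the first gives the factor $1+\log(K/V^{\rm spot})$, which is unbounded even for $\kappa=1$. The work here is to find the range of payoff levels that risk-neutral prices with bounded volatility can exploit. It has ratio $D^{1+o(1)}$.

## 7. Conclusion

For min puts with independent drivers, the worst-case value of memory stays bounded exactly when $(\kappa^2-1)(4+\log d)$ does. Its quadratic onset for one stock and its slow growth in $d$ are consistent with the experiments of Herrera et al. (2021). Still, no memoryless architecture earns a fixed share of the price in all dimensions, however narrow the band. The exact ratio at intermediate parameters remains open, as do the cases of correlated drivers and of the max call.

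## Appendix A. Proofs of the upper bounds

### A.1 Definitions and known facts

Let $P_\sigma$ be the min put price when all volatilities equal $\sigma$, and let $\mathcal L_\sigma=\sum_i(\frac12\sigma^2x_i^2\partial_{ii}+rx_i\partial_i)-r$. We use two standard facts.

**(F1)** $P_\sigma$ is continuous and convex in $x$, and $g\le P_\sigma\le K$. Its weak derivatives $\partial_tP_\sigma$, $\partial_iP_\sigma$ and $\partial_{ij}P_\sigma$ are locally bounded for $t<T$. Moreover $(\partial_t+\mathcal L_\sigma)P_\sigma\le0$ almost everywhere, with equality on $\{P_\sigma>g\}$ (Jaillet et al., 1990).

**(F2)** For $d=1$ and $t<T$, $P_\sigma(t,\cdot)$ is $C^1$ and nonincreasing, and it equals $g$ exactly on $(0,b_\sigma(t)]$. The first entry into this region, capped at $T$, is optimal. The boundary is continuous and nondecreasing, with $2rK/(2r+\sigma^2)\le b_\sigma(t)<K=b_\sigma(T)$ (Peskir and Shiryaev, 2006, Section 25). It is $C^1$ on $[0,T)$ (Chen and Chadam, 2007).

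Since the diffusion is nondegenerate, Itô's formula applies to functions with the regularity in (F1) (Krylov, 1980, Section 2.10). We write $\ell_\sigma=\log(K/b_\sigma)$, $\ell_\pm=\ell_{\sigma_\pm}$ and $I(u)=u-1-\log u$.

### A.2 Preliminary results

**Lemma 5.** *In every model of Section 2.1, $e^{-rt}P_+(t,S_t)$ is a supermartingale. The process $e^{-rt}P_-(t,S_t)$ is a submartingale between any stopping time and the next entry into $\mathcal E$.*

*Proof.* The drift of $e^{-rt}P_\sigma(t,S_t)$ is $e^{-rt}$ times
$$(\partial_t+\mathcal L_\sigma)P_\sigma+\tfrac12\sum_i\big((\sigma^i_t)^2-\sigma^2\big)(S^i_t)^2\partial_{ii}P_\sigma.$$
It has the required sign by (F1), and both processes are bounded. ∎

The next lemma controls how fast the boundary moves with the volatility, at every maturity.

**Lemma 6.** *For $t<T$, the function $\sigma\mapsto\ell_\sigma(t)/\sigma^2$ is nonincreasing. In particular, $\ell_+\le h\ell_-$.*

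*Proof.* Put $\lambda=\sigma^2$ and start a Black–Scholes stock at time $t$ in $x=Ke^{-\lambda z}$. For a Brownian motion $W$,
$$B_u:=\lambda^{-1}\log(K/S_{t+\lambda u})=z+W_u-(r-\lambda/2)u.$$
Change the measure with the density $M_u=\exp(-\lambda W_u/2-\lambda^2u/8)$. Then $B$ becomes a Brownian motion with drift $-r$, whose law does not depend on $\lambda$. We denote its expectation by $\tilde{\mathbb E}$.

With $\varphi(z)=\frac2\lambda\sinh(\lambda z/2)^+$ and $c_\lambda=\lambda r/2+\lambda^2/8$, we have
$$e^{-r\lambda u}g(S_{t+\lambda u})=K\lambda e^{-\lambda z/2}M_u\,e^{-c_\lambda u}\varphi(B_u).$$
The derivative of $\varphi$ jumps by $1$ at zero. For $z>0$, we have $\frac12\varphi''-r\varphi'-c_\lambda\varphi=-re^{\lambda z/2}$. The Itô–Tanaka formula therefore gives
$$P_\sigma(t,x)-g(x)=K\lambda e^{-\lambda z/2}\sup_{\tau\le(T-t)/\lambda}\tilde{\mathbb E}A^\lambda_\tau,$$
where, with $L^0$ the local time of $B$ at zero,
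$$A^\lambda_u=\int_0^ue^{-c_\lambda v}\big(\tfrac12dL^0_v-re^{\lambda B_v/2}\mathbf 1_{\{B_v>0\}}dv\big).$$

Take $z=\ell_\sigma(t)/\lambda$, so that this supremum is zero. Let $\lambda'>\lambda$ and $k=c_{\lambda'}-c_\lambda>0$. Then $dA^{\lambda'}_u\le e^{-ku}dA^\lambda_u$. Hence, for $\tau\le(T-t)/\lambda'$,
$$\tilde{\mathbb E}A^{\lambda'}_\tau\le\int_0^\infty ke^{-ku}\,\tilde{\mathbb E}A^\lambda_{\tau\wedge u}\,du\le0.$$
So $Ke^{-\lambda'z}$ lies in the exercise region for the variance $\lambda'$, which means $\ell_{\sqrt{\lambda'}}(t)\le\lambda'z$. ∎

For $0<b<K$, let
$$\Psi(x;b)=(K-b)(x/b)^{-q},\qquad q=b/(K-b).$$
This convex power function is tangent to $K-x$ at $b$, so it dominates $(K-x)^+$.

**Lemma 7.** *Let $d=1$.*

*(i) If $x=Ke^{-\xi}$ and $b=Ke^{-\ell}$ with $\xi,\ell>0$, then $\Psi(x;b)\le e^{I(\xi/\ell)}g(x)$.*

*(ii) If $t<T$ and $x\ge b_\sigma(t)$, then $P_\sigma(t,x)\le\Psi(x;b_\sigma(t))$.*

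*Proof.* (i) Let $f(\xi)=\log(1-e^{-\xi})$. Then
$$\log\Psi=\log K+f(\ell)+f'(\ell)(\xi-\ell),\qquad\log g=\log K+f(\xi).\tag{1}$$
Since $-f''(u)=1/(4\sinh^2(u/2))\le u^{-2}$, Taylor's formula gives
$$\log(\Psi/g)\le\int_\ell^\xi(\xi-u)u^{-2}du=I(\xi/\ell).$$

(ii) Put $b=b_\sigma(t)$, and let $\tau$ be the optimal time in (F2) from $(t,x)$. As the boundary is nondecreasing, $S_\tau\ge b$, and hence $S_\tau\ge q(K-S_\tau)$. The affine function
$$x'\mapsto\mathbb E\big[e^{-r(\tau-t)}(K-x'S_\tau/x)\mathbf 1_{\{S_\tau<K\}}\big]$$
lies below $P_\sigma(t,\cdot)$ and touches it at $x$. Therefore
$$-x\,\partial_xP_\sigma=\mathbb E\big[e^{-r(\tau-t)}S_\tau\mathbf 1_{\{S_\tau<K\}}\big]\ge qP_\sigma.$$
Thus $x^qP_\sigma(t,x)$ is nonincreasing on $[b,\infty)$. ∎

**Lemma 8.** *Let $d\ge1$, $t<T$ and $m=\min\{\sigma_-^2/(2r),\ \sigma_-\sqrt{T-t}\}$.*

*(i) $p(t)\ge K\min(m,1)/27$, and $p(t)/K\to1$ as $m\to\infty$, uniformly in all parameters.*

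*(ii) $P_+(t,x)-P_-(t,x)\le KD\max(m,m^2)$ for all $x$.*

*Proof.* Write $\sigma=\sigma_-$.

(i) The number $p(t)$ is the one-stock put price at $b_-(t)$, so it is at least the price at $K$. For $0<u\le m$, exercise that put after the time $u^2/\sigma^2\le T-t$. With $N$ standard normal, this gives
$$p(t)\ge K\,\mathbb E\big(e^{-u^2/(2m)}-e^{uN-u^2/2}\big)^+.$$
For $u=m^{1/4}$, the expectation tends to $1$ as $m\to\infty$. For $u=\min(m,1)$, it is at least
$$\mathbb P(N\le-1)(e^{-u/2}-e^{-u})\ge0.158\,(e^{-1/2}-e^{-1})\,u\ge u/27.$$

(ii) Count time from $t$. Let $\xi^{\pm,i}=\log(K/S^i)$ in the two Black–Scholes models, and put
$$\Delta^i_u=\xi^{-,i}_u-\xi^{-,i}_0=\sigma W^i_u-ru+\sigma^2u/2.$$
By Brownian scaling, we can couple the models so that
$$\xi^{+,i}_{hu}=\xi^{-,i}_u+(h-1)(\Delta^i_u+h\sigma^2u/2).$$
A stopping time in the upper model has the form $h\tau$, where $\tau\le(T-t)/h$ is a stopping time in the lower one. The payoff is nondecreasing in $\xi$ and $K$-Lipschitz for the maximum norm. Hence
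$$P_+-P_-\le K(h-1)\sup_\tau\mathbb E\Big[e^{-r\tau}\max_i(\Delta^i_\tau)^++e^{-rh\tau}\sigma^2h\tau/2\Big].$$

Put $\bar m=\max(m,m^2)$ and $\gamma=1/\bar m$. The second term is at most $\min\{\sigma^2/(2r),\sigma^2(T-t)\}\le\bar m$. For the first, we use
$$\gamma\max_i(\Delta^i)^+\le\log d+\frac1d\sum_ie^{\gamma\Delta^i}.$$
The process $e^{-ru+\gamma\Delta^i_u}$ is a martingale times $e^{\nu u}$, where $\nu=(\gamma+1)(\gamma\sigma^2/2-r)$. If $m=\sigma^2/(2r)$, then $\nu\le0$. Otherwise $\nu(T-t)\le(\gamma^2+\gamma)m^2/2\le1$. So the first term has expectation at most $\bar m(\log d+e)$. The claim follows since $e+1<4$. ∎

### A.3 Proof of Theorem 1(a)

Write $s=s(h)$ and $\xi=\log(K/x)$. Since $\theta-\theta/h=\log h$, we have $I(\theta/h)=I(\theta)=\log s$. By convexity, $I\le\log s$ on $[\theta/h,\theta]$, an interval containing $1$. Let $\rho\le T$ be any stopping time.

*The event $\{\rho\ge\tau_*\}$.* Suppose $t<T$ and $\xi\ge\theta\ell_-(t)$. If $\xi\ge\ell_+(t)$, then $P_+=g$. Otherwise $\xi/\ell_+(t)\in[\theta/h,1]$ by Lemma 6, and $P_+\le sg$ by Lemma 7. At maturity $P_+=g$. Lemma 5 now gives
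$$\mathbb E[Z_\rho;\rho\ge\tau_*]\le\mathbb E[e^{-r\tau_*}P_+(\tau_*,S_{\tau_*});\rho\ge\tau_*]\le s\,\mathbb E[Z_{\tau_*};\rho\ge\tau_*].$$

*The event $\{\rho<\tau_*\}$.* For $t<T$, define $F(t,x)=P_-(t,x)$ if $x\ge b_-(t)$, and $F(t,x)=\Psi(x;b_-(t))$ otherwise. Then $F\ge g$. By tangency and (F2), $F$ has the regularity stated in (F1).

We claim that $e^{-rt}F(t,S_t)$ has nonnegative drift. Above $b_-$, this follows as in Lemma 5. Below $b_-$, (F2) gives $q\ge2r/\sigma_-^2$, so
$$\mathcal L_{\sigma_t}\Psi=(q+1)(q\sigma_t^2/2-r)\Psi\ge0.$$
There (1) also gives $\partial_t\log F=f''(\ell_-)\,\ell_-'\,(\xi-\ell_-)\ge0$. This proves the claim.

By Lemma 7(i), $F\le sg$ where $\ell_-\le\xi\le\theta\ell_-$. So on $\{\rho<\tau_*\}$ the process $F(t,S_t)$ is bounded up to $\tau_*$, and its value at $\tau_*$ is at most $sg(S_{\tau_*})$. If $\tau_*=T$, the same bound holds for its upper limit as $t\uparrow T$. Optional stopping yields
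$$\mathbb E[Z_\rho;\rho<\tau_*]\le s\,\mathbb E[Z_{\tau_*};\rho<\tau_*].$$
Adding the two estimates completes the proof. ∎

### A.4 Proofs of Theorems 2 and 1(b)

By Lemma 5, delaying a stopping time until the next entry into $\mathcal E$ does not lower its value. So it suffices to bound $\mathbb EZ_\rho$ when $(\rho,S_\rho)\in\mathcal E$.

The price $P_-$ dominates the price of the put on the cheapest stock. By (F2), this gives $g\ge p$ on $\mathcal E$. In particular, $\tau_1$ is the first entry time of $\mathcal E$.

Let $\Lambda\ge1$. We claim that whenever $t<T$, $(t,S_t)\in\mathcal E$ and $g(S_t)\le\Lambda p(t)$,
$$Z_t\le Z_{\tau_1}+\int_1^\Lambda Z_{\tau_\lambda}\frac{d\lambda}\lambda.\tag{2}$$
Indeed, let $\mu=g(S_t)/p(t)\in[1,\Lambda]$. For $\lambda\le\mu$ we have $\tau_\lambda\le t$. As $p$ is nonincreasing, $Z_{\tau_\lambda}\ge\lambda e^{-rt}p(t)$. The right side of (2) is therefore at least $\mu e^{-rt}p(t)=Z_t$.

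*Proof of Theorem 2.* Take $\Lambda=27(1+D)$. Then $P_+-P_-\le\Lambda p$. For $m\le1$ this follows from both parts of Lemma 8, and for $m>1$ from $P_+\le K\le27p$. Thus $P_+\le2g$ at $\tau_\Lambda$, and Lemma 5 gives
$$\mathbb E[Z_\rho;\rho\ge\tau_\Lambda]\le2\,\mathbb EZ_{\tau_\Lambda}.$$
On $\{\rho<\tau_\Lambda\}$ we apply (2). Together these give $U_0\le(3+\log\Lambda)V^{\rm spot}$, and $3+\log27<7$.

For the second claim, $\rho\ge\tau_1$ implies $U_0\le\mathbb E[e^{-r\tau_1}P_+(\tau_1,S_{\tau_1})]$. On $\mathcal E$ and before maturity, Lemma 8 gives
$$P_+/g\le\min\{1+27D\max(1,m^2),\ K/p(t)\}.$$
Use the first bound if $m\le D^{-1/4}$ and the second otherwise. Both tend to $1$ uniformly as $D\to0$. ∎

*Proof of Theorem 1(b).* Now $\tau_\lambda$ is the first time at which $g(S_t)\ge\lambda p(t)$. By Lemma 6,
$$K-b_{\sigma_+}\le K(1-e^{-h\ell_-})\le hp.$$
Hence $P_+=g$ at $\tau_h$, and $\mathbb EZ_\rho\le\mathbb EZ_{\rho\wedge\tau_h}$ by Lemma 5. If $\tau_h=0$, we are done. Otherwise, continuity gives $g\le hp$ at time $\rho\wedge\tau_h$. If this time is $T$, the payoff vanishes. If not, (2) applies with $\Lambda=h$. ∎

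## Appendix B. Proofs of the lower bounds

### B.1 Definitions and a reduction

An *arithmetic model* on $[0,T]$ is a process
$$dY^i_t=-dt+\sqrt{2a^i_t}\,dW^i_t,\qquad a^i_t\in[1,h],$$
where $a$ is a functional of the past of $Y$. Its payoff is $G_t=(\max_iY^i_t)^+$, and its memoryless rules use $(t,Y_t,a_t)$.

**Lemma 9.** *Suppose that in an arithmetic model some stopping time of $Y$ earns $u$, while every memoryless rule earns at most $v>0$. Then $\underline R(\kappa,d)\ge u/v$.*

*Proof.* For $\eta>0$, change the measure by the stochastic exponential of $\eta\sum_i\int\sqrt{a^i/2}\,dW^i$. The drift of $Y^i$ becomes $-1+\eta a^i$. Then $S^i=Ke^{-\eta Y^i}$ is a model of Section 2.1, with $r=\eta$ and $\sigma^i=\eta\sqrt{2a^i}$. It has the same stopping times and the same memoryless rules.

As $\eta\to0$, the density tends to $1$ in $L^2$. With $G^*=\sup_tG_t$, we also have
$$\sup_t|Z_t/(K\eta)-G_t|\le\eta\big(TG^*+(G^*)^2\big)\to0\quad\text{in }L^2.$$
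So the values divided by $K\eta$ converge uniformly over all stopping times. ∎

We will use two standard properties of Brownian motion with drift $-1$ and constant variance rate $2a$. It ever rises by $x$ with probability $e^{-x/a}$. Given that it does, the time needed has mean $x$ and variance $2ax$.

### B.2 Proof of Theorem 3(a)

Let $d=1$, $h=1+\varepsilon$ and $Y_0=0$. Fix $w\in(0,1)$ and $\delta>0$. Let $\alpha=h$ if $W_{\delta/2}>W_\delta/2$, and $\alpha=1$ otherwise. This fair coin is independent of $(W_t)_{t\ge\delta}$.

Let $\zeta_0$ be the first time after $\delta$ at which $Y=1$. Let $\zeta$ be the first later time at which $Y=1-w$. We set $a=1$ before $\zeta$, and $a=\alpha$ from $\zeta$ on.

For $\beta\ge0$, define
$$H_a(y)=ae^{y/a-1},\qquad F_\beta(y)=\beta+e^{y-1-\beta}.$$
Both functions dominate $y^+$, with equality at $y=a$ and $y=1+\beta$ respectively. The process $F_\beta(Y)$ is a martingale before $\zeta$, and $H_\alpha(Y)$ is one after $\zeta$. Choose $\beta,\bar\beta\ge0$ with
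$$F_\beta(1-w)=H_h(1-w),\qquad F_{\bar\beta}(1-w)=\tfrac12(H_1+H_h)(1-w).$$
We have $F_\beta(1-w)=\beta+e^{-w-\beta}$ and $H_h(1-w)=e^{-w}(1+\varepsilon w)+O(\varepsilon^2)$. For fixed $w$, this gives
$$\beta=\frac{\varepsilon w}{e^w-1}+O(\varepsilon^2),\qquad\bar\beta=\frac\beta2+O(\varepsilon^2).$$

*A rule with memory.* If $\alpha=1$, stop at $\zeta_0$. If $\alpha=h$, stop at the level $1+\beta$ if it is reached between $\zeta_0$ and $\zeta$, and otherwise wait after $\zeta$ for the level $h$. As $T\to\infty$ and then $\delta\to0$, this earns in the limit at least $(1+F_\beta(1))/(2e)$.

*Memoryless rules.* Given such a rule $\tau$, let $\tau'$ be the same rule started at time $\delta$. Then $G_\tau\le\sup_{t\le\delta}G_t+G_{\tau'}$.

Define $M=F_{\bar\beta}(1)e^{Y-1}$ on $[\delta,\zeta_0]$ and $M=F_{\bar\beta}(Y)$ on $[\zeta_0,\zeta]$. This is a continuous nonnegative local martingale dominating $G$. The event $\{\tau'\ge\zeta\}$ is independent of $\alpha$, so
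$$\mathbb E[G_{\tau'};\tau'\ge\zeta]\le\mathbb E[H_\alpha(1-w);\tau'\ge\zeta]=\mathbb E[M_\zeta;\tau'\ge\zeta].$$
Hence $\mathbb EG_{\tau'}\le\mathbb EM_{\tau'\wedge\zeta}\le F_{\bar\beta}(1)/e$.

Let $T\to\infty$ and $\delta\to0$. Lemma 9 and $F_\beta(1)=1+\beta^2/2+O(\beta^3)$ give
$$\underline R(\kappa,1)\ge\frac{1+F_\beta(1)}{2F_{\bar\beta}(1)}=1+\frac{\varepsilon^2}8\Big(\frac w{e^w-1}\Big)^2+O(\varepsilon^3).$$
Since $\varepsilon\sim2\log\kappa$ and $w$ is arbitrarily small, the claim follows. ∎

### B.3 Proof of Theorem 3(b)

Fix $\varepsilon\in(0,1]$ and let $L=\log D\to\infty$. All estimates below are uniform in $h$ and $d$. Note that $h\le D$ for large $D$.

#### B.3.1 The model

**Levels.** Let $y_1<\dots<y_n$ be the powers of $1+\varepsilon$ that lie in $[L^2,D/L^2]$ but not in $(h/L^2,hL^2)$. Then
$$n=\frac{L-O(\log L)}{\log(1+\varepsilon)}.$$
Call a level *low* if it is at most $h/L^2$, and *high* otherwise. If low levels exist, then $h\ge L^4$. If high levels exist, then $4+\log d\ge L^4$.

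**Number of stages.** Let $J\in\{1,\dots,n\}$ be a function of $W^1_{1/2}-W^1_1/2$ with
$$\mathbb P(J\ge j)=y_1/y_j.$$
It is independent of $(W^1_t)_{t\ge1}$ and of the other Brownian motions. To each level $y_j$ belongs a stage, which is run only if $j\le J$.

**Low stages.** The coordinate $Y^1$ starts at $0$ and has $a^1=1$ unless stated otherwise. The first low stage begins at time $1$. Each further one begins when its predecessor ends. In stage $j$ we set $a^1=h$ until $Y^1\ge y_j$. We then set $a^1=1$ until $Y^1=0$, which ends the stage.

**High stages.** All high stages are cancelled if some low stage has not ended by time $h$. Put $\bar a=(1+h)/2$ and $c=(h-1)/(h+1)$. For a high level $y_j$, let
$$T_j=\frac{3y_j}{c\varepsilon},\qquad x_j=(1+\varepsilon/2)T_j+y_j,\qquad d_j=\lceil e^{x_j/\bar a+L}\rceil.$$
Then $T_j\ge hL^2$ and $x_j\le2T_j$.

Stage $j$ has its own group of $d_j$ coordinates. They start at $-x_j-2\bar aL$ and have $a=\bar a$ unless their stage is running. If it is run, the stage occupies $[T_j,(1+\varepsilon)T_j)$. On the three thirds of this interval, the group has $a=h$, $a=\bar a$ and $a=1$, in that order. The intervals of different stages are disjoint.

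There are enough coordinates, because
$$\log d_j\le\frac{12y_j}{\varepsilon(h-1)}+L+1\le\frac{12(4+\log d)}{\varepsilon L^2}+L+1=o(\log d)$$
and $n=O(L)$. Unused coordinates start at $-\log d$ and have $a=1$. We take $T$ larger than $h$ and all $(1+\varepsilon)T_j$.

#### B.3.2 An envelope for the payoff

We construct a random variable $\Xi\ge0$ with $\mathbb E\Xi\le3n+3$ such that
$$G_t\le y_j+\Xi\ \text{ while stage }j\text{ runs},\qquad G_t\le\Xi\ \text{ while no stage runs}.\tag{3}$$

The coordinate $Y^1$ has at most $n+2$ stretches with $a^1=1$: the initial one, one per low stage, and the final one. Its maximal rise in each has mean at most $1$. It exceeds the current low level, or zero if no low stage runs, by at most the sum of these rises.

For group $j$, let $\phi(t)=\int_0^t(a_u/\bar a-1)\,du$. During stage $j$, this function rises with slope $c$ from $0$ to $y_j$, stays there, and returns to $0$. It vanishes at all other times. In the clock $u=t+\phi(t)$, each $X^i=Y^i-\phi$ is a Brownian motion with drift $-1$ and variance rate $2\bar a$. Summing over the group,
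$$\mathbb E\sum_i\sup_t(X^i_t)^+\le d_j\,\bar a\,e^{-x_j/\bar a-2L}\le2\bar a/D\le2.$$

The corresponding sum for the unused coordinates has mean at most $1$. Adding all these quantities defines $\Xi$. Since $y_1\ge L^2$, we have $\mathbb E\Xi=o(y_1)$.

#### B.3.3 Memoryless rules

Consider the reference path driven by the same Brownian motions, but with $J$ replaced by $n$. From time $1$ on, it is independent of $J$. Let $e_j$ be the end of stage $j$ on this path, with $e_j=\infty$ if the stage never begins or never ends. Then $e_1\le\dots\le e_n$. The actual process $(Y,a)$ agrees with the reference path on $[0,e_J)$, and runs no stage from $e_J$ on.

Let $\tau$ be a memoryless rule. Let $\tau'$ be the same rule, started at time $1$ and applied to the reference path. Let $j^*$ be the least $j$ with $\tau'<e_j$. If there is none, set $j^*=n+1$ and $y_{n+1}=0$. There are three cases.

- If $\tau\le1$, then $G_\tau\le\Xi$ by (3) and continuity.
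- If $\tau>1$ and $J<j^*$, then $\tau\ge e_J$, so $G_\tau\le\Xi$.
- If $\tau>1$ and $J\ge j^*$, then $\tau=\tau'<e_{j^*}$, so $G_\tau\le y_{j^*}+\Xi$.

Since $j^*$ is independent of $J$ and $y_j\,\mathbb P(J\ge j)=y_1$, we obtain
$$\mathbb EG_\tau\le\mathbb E[y_{j^*}\mathbf 1_{\{J\ge j^*\}}]+\mathbb E\Xi\le(1+o(1))\,y_1.\tag{4}$$

#### B.3.4 A rule with memory

The value of $J$ can be read from $Y^1_{1/2}$ and $Y^1_1$. Stop at the first $t\ge1$ with $G_t\ge(1-2/L)y_J$. We show that, given $J$, this happens before $T$ with probability $1-o(1)$, uniformly in $J$.

Suppose that low levels exist, and let $\Theta$ be the total length of the low stages on the reference path. With $a^1=h$, the process $e^{2(Y^1_t-t)/h}$ is a martingale. So the time $\vartheta$ needed to rise by $y$ satisfies $\mathbb Ee^{-2\vartheta/h}=e^{-2y/h}$. A descent by $y$ takes mean time $y$, so Jensen's inequality gives the same expression as a lower bound. By the strong Markov property and Jensen's inequality,
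$$\mathbb Ee^{-2\Theta/h}\ge\exp\Big(-\frac4h\sum_{y_j\text{ low}}y_j-\frac2h\mathbb E|Y^1_1|\Big)=1-o(1).$$
Thus, with probability $1-o(1)$, all low levels are reached and all low stages end by time $h$. This settles the case of a low $y_J$. It also shows that cancellation has probability $o(1)$.

Now let a high stage $j$ be run. A coordinate $X^i$ of its group reaches $-2\bar aL$ with probability $e^{-x_j/\bar a}$. Given this, its hitting time in the clock $u$ has mean $x_j$ and variance $2\bar ax_j$. In that clock, the middle third of the stage is the interval with centre $x_j$ and half-length $\varepsilon T_j/6$. By Chebyshev's inequality, the hitting time misses it with conditional probability at most $144\bar a/(\varepsilon^2T_j)\le\frac12$.

The coordinates of the group are independent. So with probability at least $1-\exp(-e^L/2)$, one of them hits $-2\bar aL$ during the middle third. At that moment,
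$$Y^i=y_j-2\bar aL\ge(1-2/L)y_j.$$

The rule therefore earns at least $(1-o(1))\mathbb Ey_J$. With $y_0=0$,
$$\mathbb Ey_J=\sum_{j=1}^n(y_j-y_{j-1})\frac{y_1}{y_j}\ge\frac{n\varepsilon}{1+\varepsilon}\,y_1.$$
Together with (4) and Lemma 9, this yields
$$\underline R(\kappa,d)\ge(1-o(1))\,\frac{\varepsilon}{(1+\varepsilon)\log(1+\varepsilon)}\,\log D.$$
The fraction tends to $1$ as $\varepsilon\to0$. ∎
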